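# Tight Runtime Bounds for Random Gradient Hyper-heuristics on the Multimodal TwoRates Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalised Random Gradient hyper-heuristic (GRG) keeps a randomly chosen operator until it fails to improve for $\tau$ consecutive steps. Ma, Oliveto and Warwicker proved that GRG with all $n$ operators $\mathrm{RLS}_k$ optimises the multimodal TwoRates function in expected time $\mathcal O(n\tau\log n)$ for polynomial $\tau\ge n^{\log 9+\epsilon}$, where $\log 9\approx3.17$. We determine this runtime up to constant factors for every $\tau$. For $n^{\log 9+\epsilon}\le\tau\le n^{4-\epsilon}$ it is $(4/5+o(1))n\tau$, and its minimum over all $\tau$ is $(0.601\ldots+o(1))\,n^{1+\log 9}\log^{3/2}n$. We then modify GRG with power-law operator selection, occasional exploratory steps and a slowly growing learning period. With the same $n$ operators and no knowledge of the gaps, the modified hyper-heuristic has expected runtime $(\sqrt{\pi/6}+o(1))\,n^{1/2+\log 9}/\sqrt{\log n}$. We prove that this is optimal, including the leading constant, among unary unbiased algorithms that never mutate a point worse than their random initial one.

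*Keywords:* Hyper-heuristics, learning period, multimodal optimisation, runtime analysis, lower bounds

## 1. Introduction

A selection hyper-heuristic decides during a run which of several low-level heuristics to apply next (see [1] for a survey of the theory). One of the simplest rules is that of the Generalised Random Gradient hyper-heuristic (GRG). It picks a heuristic uniformly at random and abandons it after $\tau$ consecutive steps without improvement. The parameter $\tau$ is called the *learning period*.

On unimodal benchmarks this rule is well understood. With a constant number of Randomised Local Search (RLS) operators and a suitable $\tau$, GRG solves LeadingOnes in the best time those operators allow, up to lower order terms [2]. The right $\tau$ depends on the problem [3]. The Adaptive Random Gradient hyper-heuristic (ARG) adjusts it automatically and retains the guarantee for LeadingOnes [4, 5].

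Less is known for multimodal problems. Krejca and Witt [6] introduced TwoRates, in which a OneMax slope is interrupted by gaps of alternating lengths $\log n$ and $2\log n$. They proved a bound of $\mathcal O(n^{4.5})$ for their flex-EA. Ma, Oliveto and Warwicker [7], whose work is the closest to ours, observed that the single operator $\mathrm{RLS}_{4\log n}$ handles both gap lengths. Their main theorem states that GRG with the complete set $\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$ has expected runtime $\mathcal O(n\tau\log n)$ for polynomial $\tau\ge n^{\log9+\epsilon}$, which gives $\mathcal O(n^{4.17}\log n)$. They also obtain $\mathcal O(n^{1/2+\log 9}/\sqrt{\log n})$ for random selection between two operators tailored to the function. To our knowledge, no tight lower bound on TwoRates was known, either for GRG or for elitist algorithms in general.

In this paper we first determine the order of the expected runtime of GRG with the complete set for every $\tau\ge1$. In the range treated in [7] it is $\Theta(n\tau)$. If also $\tau\le n^{4-\epsilon}$, it is $(4/5+o(1))n\tau$. We further identify the best learning period, which gives a runtime of order $n^{1+\log9}\log^{3/2}n$.

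We then show that a modified random gradient hyper-heuristic, using the same operators, beats the best-tuned GRG by a factor of $\Theta(\sqrt n\log^2n)$. Its expected runtime is
$$\left(\sqrt{\pi/6}+o(1)\right)\frac{n^{1/2+\log 9}}{\sqrt{\log n}},\qquad \tfrac12+\log 9\approx3.67 .$$
Its single parameter may take any value between $\log^3n$ and $n^{o(1)}$. We prove a lower bound with the same leading constant for every unary unbiased algorithm that never mutates a point worse than its random initial one. This class contains GRG, ARG, the flex-EA and all other elitist unary unbiased (1+1) algorithms, even those tailored to TwoRates.

Section 2 gives the definitions. Section 3 analyses the jumps over the gaps and proves the general lower bound. Section 4 treats GRG, and Section 5 the modified hyper-heuristic. Section 6 discusses the results.

## 2. Preliminaries

The operator $\mathrm{RLS}_k$, also called operator $k$, flips $k$ distinct bits chosen uniformly at random. We write $\log$ for $\log_2$. The runtime $T$ is the number of evaluations until an optimum is evaluated. We assume that $n$ is sufficiently large, and "w.h.p." means with probability $1-o(1)$.

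### 2.1. The Random Gradient Hyper-heuristic

GRG starts from a uniformly random point of $\{0,1\}^n$ and works in *phases*. Each phase draws $k$ uniformly from $\{1,\dots,n\}$ and then makes *attempts*. An attempt applies $\mathrm{RLS}_k$ to the current point up to $\tau$ times.

- The attempt *succeeds* as soon as an offspring is strictly fitter. That offspring becomes the current point, and a new attempt starts with the same operator.
- If none of the $\tau$ offspring is fitter, the attempt *fails* and the phase ends.

### 2.2. The TwoRates Function

As in [6, 7], assume that $g=\log n$, $s=3n/4-\sqrt n$ and $\sqrt n/g$ are integers. The *level* of $x$ is its number $|x|_1$ of one-bits, and
$$\mathrm{TwoRates}(x)=\begin{cases}|x|_1&\text{if }|x|_1<s,\ \ |x|_1\ge 3n/4,\ \text{ or }\ |x|_1=s+ig\text{ with }i\not\equiv1\pmod3,\\-1&\text{otherwise.}\end{cases}$$

The assumptions force $g$ to be even and $\sqrt n/g$ to be a power of two. Let $M=\lfloor\sqrt n/(3g)\rfloor$. The local optima form $2M+1$ levels:

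- the *hard* levels $s+3ig$ with $0\le i<M$, each followed by a gap of length $2g$;
- the *easy* levels $s+(3i+2)g$ with $0\le i<M$, each followed by a gap of length $g$;
- the *last* level $s+3Mg$, which lies $g$ or $2g$ below $3n/4$.

The levels below $s$ form the *first slope*, and those from $3n/4$ on form the *final slope*. A start is *regular* if the initial level lies in $[n/3,s)$. By Chernoff bounds, this has probability $1-e^{-\Omega(n)}$.

### 2.3. Notation

Let $P_k(a,b)$ be the probability that $\mathrm{RLS}_k$ maps a point of level $a$ to level $b$. Let $p_k(a)$ be the probability that it improves the fitness. We put
$$p^*=\sqrt{\frac{2}{3\pi g}}\;9^{-g},\qquad T^*=\frac M{p^*}=\left(\sqrt{\pi/6}+o(1)\right)\frac{n^{1/2+\log9}}{\sqrt{\log n}} .$$

We often use the following form of Wald's identity. It follows by summing conditional expectations over the trials.

**Lemma 1.** *Suppose that a random number $R$ of trials is performed, and that whether a trial takes place depends only on the past. Suppose that each trial yields a non-negative reward whose expectation, given the past, is at least (at most) $u$. Then the expected total reward is at least (at most) $u\,\mathbb E[R]$.*

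## 3. The Best Possible Time for the Hurdles

We begin by showing that large operators and long jumps are of little use. Let $r=(n-s)/s=1/3+\mathcal O(n^{-1/2})$, and note that $r^{3g}=\mathcal O(27^{-g})$.

**Lemma 2.**

*(a) If level $a\ge s$ has non-negative fitness and $k>100g$, then $p_k(a)\le n^{-14}$.*

*(b) Let $a\ge n/3$ and $a^+=\max\{a,s\}$. For all $k$ and all integers $\Delta\ge0$, we have $\sum_{b\ge a^++\Delta}P_k(a,b)\le2r^\Delta$.*

*Proof.* (a) An improvement flips fewer than $k/2$ one-bits. A hypergeometric variable with sample size $k$ falls at least $tk$ below its mean with probability at most $e^{-2t^2k}$ [8]. Hence $p_k(a)\le e^{-2(a/n-1/2)^2k}\le e^{-k/10}\le n^{-14}$.

(b) Counting pairs of points at Hamming distance $k$ gives $\binom naP_k(a,b)=\binom nbP_k(b,a)$. Since $a\ge n-s$, we have $\binom na\ge\binom n{a^+}$. Moreover, $\binom n{i+1}\le r\binom ni$ for $i\ge s$. Thus $P_k(a,b)\le r^{b-a^+}$ for $b\ge a^+$, and summing over $b$ gives the claim. □

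The value $p^*$ and the role of $\mathrm{RLS}_{4g}$ were found in [7, Theorem 1 and Corollary 1]. We need a refinement that is uniform in $k$.

**Lemma 3.** *There are constants $c,C>0$ with the following properties.*

*(a) Let $a$ be a hard level. If $k=4g+2t$ for an integer $t$, then*
$$p_k(a)\le(1+C/g)\,p^*e^{-ct^2/g}+C\,27^{-g}.$$
*If $k$ is odd, then $p_k(a)\le C\,27^{-g}$.*

*(b) If $a$ is any locally optimal level and $t$ is an integer with $|t|\le g/2$, then*
$$p_{4g+2t}(a)\ge(1-C/g)\,p^*e^{-Ct^2/g}.$$

*Proof.* Let $s\le a\le3n/4$ and $k\le100g$, and draw the $k$ positions one at a time. Whatever the earlier draws were, each draw hits a zero-bit with probability $1/4+\mathcal O(n^{-1/2})$. So for even $k$ and even $\Delta\in[0,k]$,
$$P_k(a,a+\Delta)=\left(1+\mathcal O(g/\sqrt n)\right)\binom k{(k+\Delta)/2}3^{(k-\Delta)/2}4^{-k}.\tag1$$

For $g\le l\le50g$, let $B_l=\binom{2l}{l+g}3^{l-g}16^{-l}$. This is the main term of (1) for $k=2l$ and $\Delta=2g$. Stirling's formula gives $B_{2g}=(1+\mathcal O(1/g))p^*$. For $l>g$,
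$$\ln\frac{B_l}{B_{l-1}}=\psi(l/g)+\ln\Big(1-\frac1{2l}\Big),\qquad\text{where }\psi(z)=\ln\frac{3z^2}{4(z^2-1)}.$$

We have $\psi(2)=0$ and $\psi'(z)=-2/(z(z^2-1))$. Thus $\psi'$ is at most a negative constant on $(1,50]$ and is bounded on $[3/2,5/2]$. We sum between $2g$ and $2g+t$. The error is $\mathcal O(|t|/g)$, which is at most $\eta t^2/g+\mathcal O(1/g)$ for any fixed $\eta>0$. For suitable constants, this gives
$$-Ct^2/g-\mathcal O(1/g)\le\ln(B_{2g+t}/B_{2g})\le-ct^2/g+\mathcal O(1/g).$$
The upper bound holds for $-g\le t\le48g$, and the lower bound for $|t|\le g/2$.

At a hard level, an improvement gains exactly $2g$ or at least $3g$. The first case requires an even $k\ge2g$. The second has probability $\mathcal O(27^{-g})$ by Lemma 2(b). Together with Lemma 2(a), this proves (a).

At a hard level or the last level, a gain of $2g$ is an improvement. At an easy level, a gain of $g$ is an improvement, and the main term of (1) is larger for $\Delta=g$ than for $\Delta=2g$. This proves (b). □

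We can now prove the general lower bound. Every unary unbiased operator is a mixture of $\mathrm{RLS}_0,\dots,\mathrm{RLS}_n$ [9], so the statement covers all such operators.

**Theorem 1.** *Consider an algorithm whose first search point is uniformly random. Suppose that it creates every further point by applying some $\mathrm{RLS}_k$ to an earlier point that is at least as fit as the first. The parent and $k$ may be chosen at random and may depend arbitrarily on the history. Then its expected runtime on TwoRates is at least $(1-\mathcal O(1/\log n))\,T^*$.*

*Proof.* We use an additive drift argument [10]. We may assume that $\mathbb E[T]<\infty$. After a regular start, every parent has fitness equal to its level, which is at least $n/3$.

Let $\Phi$ be the number of hard levels $h>s$ such that no fitness above $h$ has been seen. It falls from $M-1$ to $0$ during the run.

Consider a step with a parent of level $a$. Every level $h$ counted by $\Phi$ satisfies $h\ge a$, and it ceases to be counted only if the offspring has level at least $h+2g$. If $h>a$, then $h\ge a^++g$. By Lemma 2(b), these levels contribute at most $\sum_{\Delta\ge3g}2r^\Delta=\mathcal O(27^{-g})$ to the expected decrease of $\Phi$.

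Let $S$ be the number of steps in which a parent on a hard level has a fitter offspring. These steps account for the case $h=a$, so
$$(1-e^{-\Omega(n)})(M-1)\le\mathbb E[S]+\mathcal O(27^{-g})\,\mathbb E[T].\tag2$$
Lemmata 1 and 3(a) give $\mathbb E[S]\le(1+\mathcal O(1/g))p^*\,\mathbb E[T]$. Since $27^{-g}=o(p^*/g)$, the theorem follows. □

## 4. Using the Complete Heuristic Set with a Fixed Learning Period

The following theorem sharpens [7, Theorem 5] and extends it to all learning periods. We write
$$\lambda=\tau p^*,\qquad W=(e^\lambda-1)\sqrt{\frac g{1+\lambda}} .$$

**Theorem 2.** *Consider GRG with $\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$ on TwoRates.*

*(a) For every integer $\tau\ge1$, with implicit constants independent of $\tau$,*
$$\mathbb E[T]=\Theta\big(n\tau\,(1+M/W)\big).$$

*(b) If $(1/2+\epsilon)\ln(n)/p^*\le\tau\le n^{4-\epsilon}$ for a constant $\epsilon>0$, then*
$$\mathbb E[T]=(4/5+o(1))\,n\tau .$$

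Let $N$ be the number of phases. Every phase but the last ends with a failed attempt, and at most $n+1$ attempts succeed. Hence
$$\tau(N-1)\le T\le1+\tau(N+n).\tag3$$

Let $N_1$, $N_2$ and $N_3$ count the phases that start on the first slope, at a local optimum and on the final slope, respectively. The initial fitness is $-1$ with probability $e^{-\Omega(n)}$, and $\mathrm{RLS}_n$ improves every such point. So $\mathbb E[N]=\mathbb E[N_1+N_2+N_3]+o(1)$.

We prove part (a) from two lemmata, and part (b) from two more. We start with the hurdles.

**Lemma 4.** *For every $\tau$, we have $\mathbb E[N_2]=\mathcal O(n+nM/W)$. If $\lambda\ge(1/2+\epsilon)\ln n$ for a constant $\epsilon>0$, then $\mathbb E[N_2]=\mathcal O(n/\sqrt g)$.*

*Proof.* For $0<w\le\sqrt g$, let
$$K=\{4g+2t:t\in\mathbb Z,\ |t|\le w\},\qquad \mu=\lambda(1-C/g)e^{-Cw^2/g}.$$
Then $|K|\ge\max\{1,w\}$.

By Lemma 3(b), an attempt at a local optimum with an operator from $K$ succeeds with probability at least $1-e^{-\mu}$. At most $2M+1$ such attempts succeed. By Lemma 1, at most $(2M+1)/(e^\mu-1)$ of them fail in expectation.

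All but at most one of the phases that start at a local optimum with an operator from $K$ end with such a failure. Each phase draws its operator from $K$ with probability $|K|/n$, so
$$\mathbb E[N_2]\le\frac n{|K|}\Big(1+\frac{2M+1}{e^\mu-1}\Big).$$

If $\lambda\le\ln n$, take $w=\sqrt{g/(1+\lambda)}$. Then $\mu\ge\lambda-\mathcal O(1)$ and $\mu=\Omega(\lambda)$. Hence $e^\mu-1=\Omega(e^\lambda-1)$, which gives the first bound.

If $\lambda\ge(1/2+\epsilon)\ln n$, take $w=\eta\sqrt g$ for a small constant $\eta>0$. Then $e^\mu\ge\sqrt n$, which gives the second bound. It also gives the first bound for $\lambda>\ln n$. □

**Lemma 5.** *For every $\tau$, we have $\mathbb E[T]\ge(1/2-o(1))n\tau$ and $\mathbb E[T]=\Omega(n\tau M/W)$.*

*Proof.* After a regular start, $\mathrm{RLS}_n$ cannot create the optimum. A phase with operator $k\in[3,n-1]$ can create it only from level $n-k$, where it makes at most one attempt. At that level, one choice of bits gives the optimum, while $k(n-k)$ choices give an improvement to level $n-2$. So a phase finds the optimum with probability at most
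$$\frac1n\Big(2+\sum_{k=3}^{n-1}\frac1{k(n-k)}\Big)=\frac{2+o(1)}n .$$
Thus $\mathbb E[N]\ge(1/2-o(1))n$, and (3) gives the first bound.

If $\lambda>\ln n$, then $W\ge M$, and the second bound follows from the first. So let $\lambda\le\ln n$. Since $e^\lambda-1\ge\lambda\sqrt{1+\lambda}$, we have $W\ge\lambda\sqrt g$. Therefore $n\tau M/W=\mathcal O(nM9^g)=o(M27^g)$. By (2), either $\mathbb E[T]=\Omega(M27^g)$ and we are done, or $\mathbb E[S]\ge M/2$. Assume the latter.

Let $u_k$ be the upper bound on $p_k(a)$ in Lemma 3(a). An attempt with operator $k$ at a hard level fails with probability at least $(1-u_k)^\tau$, and a phase contains at most one failure. So a phase with operator $k$ contributes at most $(1-u_k)^{-\tau}-1$ to $S$ in expectation.

Put $y_k=e^{-ct^2/g}$ for $k=4g+2t$, and $y_k=0$ for odd $k$. Then $-\tau\ln(1-u_k)\le\Lambda y_k+\xi$, where
$$\lambda\le\Lambda\le(1+\mathcal O(1/g))\lambda,\qquad \xi=\mathcal O(\tau27^{-g})=o(\lambda/n).$$
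Using $\sinh(yz)\le y\sinh z$ for $y\in[0,1]$ and $z\ge0$, we obtain
$$(1-u_k)^{-\tau}-1\le2(e^{\Lambda y_k}-1)+2\xi\le2(e^\Lambda-1)\,y_ke^{-\lambda(1-y_k)/2}+2\xi .$$

We now sum the terms $y_ke^{-\lambda(1-y_k)/2}$ over $k$.

- If $ct^2\le g$, then $1-y_k\ge ct^2/(2g)$, and the term is at most $e^{-(1+\lambda/4)ct^2/g}$.
- If $ct^2>g$, then $1-y_k\ge1/2$, and the term is at most $e^{-\lambda/4}e^{-ct^2/g}$.

As $1+\lambda\le g$, the sum is $\mathcal O(\sqrt{g/(1+\lambda)})$. Also, $e^\Lambda-1=\mathcal O(e^\lambda-1)$ and $n\xi=o(W)$. Averaging over $k$, a phase contributes $\mathcal O(W/n)$ to $S$ in expectation. Lemma 1 gives $\mathbb E[N]=\Omega(nM/W)$. Since $\mathbb E[N]\ge2$, (3) completes the proof. □

*Proof (of Theorem 2(a)).* Lemma 5 gives the lower bound. By (3) and Lemma 4, only the slopes remain for the upper bound.

Let $\tau\ge n^2$. A phase with $\mathrm{RLS}_1$ completes the current slope with probability at least $1-ne^{-n}$. Therefore
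$$N_1\text{ and }N_3\text{ are each dominated by a geometric variable of mean }(1+o(1))n.\tag4$$

Now let $\tau<n^2$. The first step of a phase at slope level $a$ improves with probability at least $(n-a)/n^2$. So $\tau\,\mathbb E[N_1+N_3]=\mathcal O(n^4\log n)$. This is negligible, because here $\lambda\le1$ and hence $n\tau M/W=\Theta(n^{3/2+\log9}/g)$. □

The leading constant is decided on the final slope. There we describe the current point by its *distance* $d$ from the optimum. The parity of $d$ matters, because $\mathrm{RLS}_2$ can finish the run only if $d$ is even.

Let $d^\circ$ be the distance when a phase on the final slope first draws an operator $k\le5$. We put $d^\circ=0$ if the run ends earlier.

**Lemma 6.** *Let $n^{3+\epsilon}\le\tau\le n^{4-\epsilon}$ for a constant $\epsilon>0$. Then $d^\circ>n^{\epsilon/8}$ w.h.p., and $d^\circ$ is odd with probability $1/2+o(1)$.*

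*Proof.* We may assume a regular start. The phase that enters the final slope then uses an operator $k\ge g$. The operators of the later phases form an independent uniform sequence, which we continue beyond the end of the run. By (4), each operator is used in $\mathcal O(1)$ of these phases in expectation.

At distance $d\le n/4$, operator $k$ flips exactly $i$ zero-bits with probability
$$\rho_i(d)=\binom di\binom{n-d}{k-i}\Big/\binom nk .$$
It improves exactly when $i\ge i_k:=\lfloor k/2\rfloor+1$. We call an improvement *minimal* if $i=i_k$. We use three estimates.

1. By a union bound, the improvement probability is at most $\binom k{i_k}(d/n)^{i_k}\le(4d/n)^{i_k}$.
2. For $k\le100g$ and $i\ge i_k$, we have $\rho_{i+1}(d)\le(2d/n)\rho_i(d)$. So an improvement is minimal with probability $1-\mathcal O(d/n)$.
3. For $k\le100g$ and $d\ge n^{\epsilon/8}$,
$$\frac{\rho_i(d-1)}{\rho_i(d)}=\frac{d-i}d\cdot\frac{n-d+1}{n-d+1-k+i}=1+\mathcal O(g/d).$$

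*Step 1: large operators stop early.* Put $D_3=n^{\epsilon/8}\le n^{1/16}$, and $D_j=n\tau^{-2/(2j+1)}\ge n^{1/9}$ for $j\ge4$. For each fixed $j\ge3$, both $D_j/n$ and $\tau(D_j/n)^{j+1}$ are $n^{-\Omega(1)}$. We claim that w.h.p. no operator $k\ge2j$ takes the distance from above $D_j$ to at most $D_j$.

From a distance above $D_j+g^2$, such a step has probability at most $2r^{g^2}=n^{-\omega(1)}$ by Lemma 2(b). The expected runtime is polynomial by Theorem 2(a), so w.h.p. no such step occurs.

Each phase makes at most $g^2$ attempts at distances in $(D_j,D_j+g^2]$. By Estimate 1, each of them succeeds with probability at most $\tau(8D_j/n)^{i_k}$. Summing over the entering phase and the later phases with $k\ge2j$ gives $\mathcal O(g^2\tau(8D_j/n)^{j+1})=o(1)$. This proves the claim. The case $j=3$ is the first statement of the lemma.

*Step 2: an odd operator makes progress.* Call $k$ a *record* if it occurs in the operator sequence before all of $1,\dots,k-1$. These events are independent and have probabilities $1/k$. Fix a constant $J$. The probability that no odd $k\in[7,J]$ is a record is
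$$\pi_J=\prod_{7\le k\le J,\ k\text{ odd}}(1-1/k),$$
which tends to $0$ as $J\to\infty$.

If there is such a record, consider the earliest one, $k=2j-1$. All operators used earlier on the final slope are at least $2j$. By Step 1, w.h.p. this phase takes place and starts at a distance above $D_j$.

For $D_j-k\le d\le n/4$, we have $\rho_j(d)=\Omega((D_j/n)^j)=n^{\Omega(1)}/\tau$. Attempts at these distances therefore fail with probability $n^{-\omega(1)}$. So w.h.p. the phase reaches a first distance $Z\le D_j$, and $Z>D_j-k$. The expectations below are taken on the event that $Z$ is defined.

Let $\varphi(k,d)$ be the expectation of $(-1)^{d^\circ}$ for a run that starts an attempt with operator $k$ at distance $d$. By Estimate 2, the attempt at $Z$ w.h.p. leads to $Z-1$. Hence
$$\mathbb E[\varphi(k,Z)]=\mathbb E[\varphi(k,Z-1)]+o(1).\tag5$$

*Step 3: a shift by one is preserved.* We couple the real run from $Z$ with a second run from $Z-1$, using the same operator sequence. We proceed attempt by attempt, and try to make both runs fail or both succeed with the same gain. We stop when they disagree, when the real distance is at most $D_3$, or when an operator at most $5$ is drawn. There are $\mathcal O(n)$ attempts in expectation.

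By Lemma 2(a), operators above $100g$ cause a disagreement with total probability $\mathcal O(n\tau n^{-14})=o(1)$.

For any other operator, let $p$ be its improvement probability at the real distance $d$. Let $F=(1-p)^\tau$ and $F'$ be the failure probabilities in the two runs. By Estimate 1, $p=o(1)$. By Estimate 3, if $\tau p\le g^2$, then $|F-F'|=\mathcal O(Fg^3/D_3)$, and otherwise $F,F'\le e^{-g^2/2}$. The expected sum of $F$ over these attempts is their expected number of failures, which is $\mathcal O(g)$. So disagreements about failure have total probability $\mathcal O(g^4/D_3)+o(1)=o(1)$.

Given success, Estimates 2 and 3 show that the two gain distributions have total variation distance $\mathcal O(d/n)\cdot\mathcal O(g/d)=\mathcal O(g/n)$. There are at most $D_j$ successes. So disagreements about the gain have total probability $\mathcal O(gD_j/n)=o(1)$.

By Step 1, w.h.p. the real distance stays above $D_3$ until an operator at most $5$ is drawn. Thus the second run w.h.p. ends at $d^\circ-1$, and
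$$\mathbb E[\varphi(k,Z-1)]=-\mathbb E[\varphi(k,Z)]+o(1).$$
With (5), this gives $\mathbb E[\varphi(k,Z)]=o(1)$. Hence $|\mathbb E[(-1)^{d^\circ}]|\le\pi_J+o(1)$. Since $J$ is arbitrary, the lemma follows. □

**Lemma 7.** *If $n^{3+\epsilon}\le\tau\le n^{4-\epsilon}$ for a constant $\epsilon>0$, then $\mathbb E[N_3]=(4/5+o(1))n$.*

*Proof.* On the final slope, an operator $k\le5$ improves with probability $\Omega(n^{-3})$ whenever $d>k/2$. So w.h.p. none of its attempts fails at such a distance. By Estimate 2 above, w.h.p. all its improvements from distances $d\le10$ are minimal. On these events, a phase has the following effect.

| Operator | Distance before | Distance after |
|---|---|---|
| 1 | $d\ge1$ | $0$ |
| 2 | $d\ge1$ | $d\bmod2$ |
| 3 | $d\ge1$ | $1$ |
| 4 | $d\ge3$ | $1$ if $d$ is odd, $2$ if $d$ is even |
| 5 | $d\ge3$ | $2$ |
| $k\ge4$ | $d\le2$ | $d$ |

The order in which the operators $1,\dots,5$ first occur is uniform and independent of $d^\circ$. Let $I$ be the index of the first phase on the final slope with operator 1 or 2. Let $I'$ be the index of the first with operator 1. There are three cases for the distance at the start of phase $I$.

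- With probability $1/3$, operator 3 occurs before phase $I$. The distance is then odd.
- With probability $\frac15\cdot\frac23=\frac2{15}$, operator 5 comes first among the five and operator 3 comes after phase $I$. The distance is then even.
- With the remaining probability $8/15$, the distance has the parity of $d^\circ$.

By Lemma 6, the distance is odd with probability $\frac13+\frac4{15}+o(1)=\frac35+o(1)$. Let $\mathcal E$ be the event that it is odd and that phase $I$ uses operator 2. Then $\Pr[\mathcal E]=3/10+o(1)$, and w.h.p.
$$N_3=I+\mathbf 1_{\mathcal E}\,(I'-I).$$
We have $\mathbb E[I]=n/2$ and $\mathbb E[I'-I\mid\mathcal E]=n$. So the right-hand side has expectation $(4/5+o(1))n$.

Both sides have second moment $\mathcal O(n^2)$, by (4) and because $I'$ is geometric. By the Cauchy–Schwarz inequality, the exceptional event changes the expectation by $o(n)$. □

*Proof (of Theorem 2(b)).* At levels in $[n/3,s)$, each odd operator $k\le g$ gains exactly one with probability at least $4^{-k}\ge n^{-2}$. Since $\tau\ge n^{3.1}$, a phase with such an operator completes the first slope w.h.p. Using (4) for irregular starts, we get $\mathbb E[N_1]=\mathcal O(n/g)$. By Lemmata 4 and 7, the failed attempts therefore take $(4/5+o(1))n\tau$ steps in expectation.

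It remains to show that the successful attempts take $o(n\tau)$ steps. Let $\alpha=\frac18\ln g$. Call an attempt with operator $k$ at level $a$ *quick* if $\tau p_k(a)\ge\alpha$. By Lemma 1, quick attempts take at most $(n+1)\tau/\alpha=o(n\tau)$ steps in expectation.

Any other attempt fails with probability at least $e^{-2\alpha}=g^{-1/4}$. So a phase contains at most $g^{1/4}$ of them in expectation. The expected number of phases that start before the final slope or use an operator $k\le100g$ is $\mathcal O(n/\sqrt g)$. Their non-quick attempts thus take $\mathcal O(n\tau g^{-1/4})$ steps in expectation. By Lemma 2(a), the expected number of successes in all the remaining phases is $o(1)$. □

We can now optimise the learning period.

**Corollary 1.** *The minimum over all $\tau$ of the expected runtime of GRG with $\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$ on TwoRates is*
$$\Big(\frac25+o(1)\Big)\frac{n\ln n}{p^*}=\Big(\frac{2\ln2}5\sqrt{\frac{3\pi}2}+o(1)\Big)\,n^{1+\log9}\log^{3/2}n .$$

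*Proof.* Fix a small $\epsilon>0$. By Theorem 2(b), the choice $\tau=\lceil(1/2+\epsilon)\ln(n)/p^*\rceil$ attains the stated value up to a factor of $1+2\epsilon+o(1)$. For the lower bound there are three ranges.

- If $\lambda\le(1/2-\epsilon)\ln n$, then Theorem 2(a) and $W\le\lambda e^\lambda\sqrt g$ give $\mathbb E[T]\ge n^{1+\epsilon-o(1)}/p^*$.
- If $(1/2-\epsilon)\ln n<\lambda\le\ln n$, then (3) and Lemma 7 give $\mathbb E[T]\ge(4/5-o(1))(1/2-\epsilon)\,n\ln(n)/p^*$.
- If $\lambda>\ln n$, then Lemma 5 gives $\mathbb E[T]\ge(1/2-o(1))\,n\ln(n)/p^*$.

Since $\epsilon$ is arbitrary, the claim follows. □

## 5. Using the Complete Heuristic Set with a Growing Learning Period

By Corollary 1, even the best learning period leaves GRG a factor of $\Theta(\sqrt n\log^2n)$ above $T^*$. We remove this factor by combining three known ideas.

- Operators are drawn from a power law, as in fast mutation [11]. We use $q_k=k^{-2}/\sum_{i=1}^ni^{-2}\ge1/(2k^2)$.
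- A small fraction of the steps use a freshly drawn operator. Similar mixtures appear in [12] and in the flex-EA [6].
- Every failure multiplies $\tau$ by a factor slightly above one, as in ARG [4, 5]. Here $\tau$ never decreases.

We call the result the Heavy-tailed Random Gradient hyper-heuristic (HRG). Phases and attempts are defined as for GRG.

**Algorithm 1** HRG with parameter $\sigma\ge2$

```
1: Draw x uniformly from {0,1}^n; τ ← 1
2: loop
3:     Draw k from q; count ← 0
4:     while count < τ do
5:         With probability 1/σ draw ℓ from q; otherwise ℓ ← k
6:         x' ← RLS_ℓ(x); count ← count + 1
7:         if f(x') > f(x) then x ← x'; count ← 0
8:     τ ← (1 + 1/σ)·τ
```

The main result of this section is that HRG meets the bound of Theorem 1.

**Theorem 3.** *If $\log^3n\le\sigma\le n^{o(1)}$, then the expected runtime of HRG on TwoRates is*
$$(1+o(1))\,T^*=\left(\sqrt{\pi/6}+o(1)\right)\frac{n^{1/2+\log9}}{\sqrt{\log n}} .$$

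We derive it from a bound for general fitness functions. As in the analysis of ARG [4, 5], the plan is to show that $\tau$ rarely passes a threshold, and that below the threshold inferior operators fail too often to consume much time. Our threshold is the value at which one good operator is likely to finish the whole run in a single phase.

**Theorem 4.** *Let $f:\{0,1\}^n\to\mathbb R$, $\sigma\ge2$ and $0<\delta\le1$. Partition the non-optimal points into sets $X$ and $Y$, on which $f$ takes at most $L\ge1$ and $L'\ge1$ values, respectively. Suppose that*

- *some operator $\mathrm{RLS}_\kappa$ improves every point of $X$ with probability at least $p$, where $0<p\le\delta/2$;*
- *an operator drawn from $q$ improves every point of $Y$ with probability at least $p'\ge\sigma p\ln(4L')$.*

*Then, with an absolute implicit constant, the expected runtime of HRG on $f$ is at most*
$$1+\frac{\sigma L'}{p'}+\frac Lp\left(\frac{e^{3\delta}}{1-1/\sigma}+\mathcal O\Big(\frac{\sigma\ln^2(4L/p)}{L^{\delta/2}}\Big)+\frac\sigma{q_\kappa}e^{-q_\kappa\lfloor\delta\sigma\rfloor/2}\right).$$

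*Proof.* Every step from a point of $Y$ improves with probability at least $p'/\sigma$. By Lemma 1, there are at most $\sigma L'/p'$ such steps in expectation. It remains to count the steps from points of $X$.

Number the phases from $0$, so that phase $t$ has learning period $\tau_t=(1+1/\sigma)^t$. Put
$$\bar p=(1-1/\sigma)p,\qquad \bar\tau=\ln(4L)/\bar p .$$
Let $t_0\ge1$ be the first index with $\tau_{t_0}\ge\bar\tau$, and let $t_1=t_0+\lfloor\delta\sigma\rfloor$. Call phase $t$ *early* if $t<t_1$, and *late* otherwise. Then $t_1=\mathcal O(\sigma\ln(4L/p))$, and an attempt in an early phase has at most $e^\delta\bar\tau+1$ steps.

*Late phases.* Consider a phase $t\ge t_0$ that draws $\kappa$ in line 3. It makes at most $L$ attempts in $X$, each of which fails with probability at most $e^{-\bar\tau\bar p}=1/(4L)$. It makes at most $L'$ attempts in $Y$. Since $\bar\tau\ge1/p$, each of these fails with probability at most $e^{-\bar\tau p'/\sigma}\le1/(4L')$. So this phase reaches an optimum with probability at least $1/2$.

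A late phase therefore occurs with probability at most $e^{-q_\kappa\lfloor\delta\sigma\rfloor/2}$. Every step from $X$ improves with probability at least $q_\kappa p/\sigma$. So, given that late phases occur, they contain at most $\sigma L/(q_\kappa p)$ steps from $X$ in expectation. This gives the last term.

*Early phases.* Put $u=e^{-3\delta}\bar p$. Call an attempt in $X$ *slow* if its improvement probability per step, including the random choice in line 5, is below $u$. By Lemma 1, the other attempts in $X$ take at most $L/u$ steps in expectation. This gives the first term in the bracket.

Since $u\le\delta/2$, we have $-\ln(1-u)\le u+u^2\le e^\delta u$. A slow attempt in an early phase therefore fails with probability at least
$$(1-u)^{e^\delta\bar\tau+1}\ge\tfrac12\exp(-e^{2\delta}u\bar\tau)=\tfrac12(4L)^{-e^{-\delta}}\ge\tfrac18L^{-1+\delta/2}.$$
The early phases contain at most $t_1$ failures. By Lemma 1, they contain at most $8t_1L^{1-\delta/2}$ slow attempts in expectation. Each has $\mathcal O(\ln(4L)/p)$ steps, which gives the middle term. □

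*Proof (of Theorem 3).* Theorem 1 gives the lower bound. For the upper bound, fix $\delta\in(0,1]$ and apply Theorem 4.

Let $X$ consist of the hard levels and the last level. By Lemma 3(b), we may take $L=M+1$, $\kappa=4g$ and $p=(1-C/g)p^*$.

Let $Y$ consist of all other non-optimal points, and take $L'=n+1$. We may take $p'=1/(2g^2n^2)$, for the following reasons.

- On the slopes, $\mathrm{RLS}_1$ improves with probability at least $1/n$.
- On an easy level, $\mathrm{RLS}_g$ flips only zero-bits with probability at least $4^{-g}=n^{-2}$.
- At fitness $-1$, $\mathrm{RLS}_n$ always improves.

The hypotheses hold because $\sigma p\ln(4L')=n^{-\log9+o(1)}\le p'$. Moreover, $\sigma L'/p'=n^{3+o(1)}=o(T^*)$.

The middle term in the bracket is $n^{-\delta/4+o(1)}$. Since $q_\kappa\ge1/(32g^2)\ge\sigma^{-2/3}/32$, the last term is at most $32\sigma^{5/3}e^{-\Omega(\sigma^{1/3})}=o(1)$. Hence $\mathbb E[T]\le(e^{3\delta}+o(1))T^*$ for every fixed $\delta\in(0,1]$, which proves the theorem. □

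## 6. Conclusion and Discussion

We have determined the order of the expected runtime of GRG with the complete heuristic set on TwoRates for every learning period, and its minimum up to lower order terms. HRG lowers the exponent from $1+\log9$ to $1/2+\log9$. Within the class of Theorem 1, not even its leading constant can be improved.

The power law alone accounts for the smaller exponent. Consider an elitist (1+1) algorithm that uses each $\mathrm{RLS}_k$ with probability $\Omega(k^{-\beta})$ in every step, for a constant $\beta>1$. By Lemma 3(b), it leaves each local optimum with probability $\Omega(g^{1/2-\beta}p^*)$ per step. Its expected runtime is therefore $\mathcal O(T^*\log^{\beta-1/2}n)$. This covers the flex-EA with its recommended parameters, whose further analysis was left open in [7]. For a static power law, Lemma 3(a) and (2) show that this order is tight. It is the learning mechanism of HRG that removes the remaining polylogarithmic factor and attains the optimal constant.

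Some restriction on the parents is necessary in Theorem 1. After a regular start, an algorithm that deliberately minimises can reach $0^n$ in $\mathcal O(n\log n)$ expected steps and then flip all bits.

All our results are asymptotic, and we make no claim about small problem sizes. We also leave open the leading constant of GRG for learning periods outside the range of Theorem 2(b).
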